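# On the Existence of Model Selection Criteria for Function Representations with Discrete Variable Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a fixed basis, criteria such as AIC and PSE choose the number of basis functions so that the excess expected loss is within a constant factor of that of the best number. In this paper, we ask whether any criterion can do the same when the basis functions are themselves selected by least squares. For an orthonormal discrete variable basis, we give such a criterion, valid for every true function. Our main result is that none exists for a general discrete variable basis. We construct function representations on $N$ samples for which every estimator is worse than the least square estimator of the best size by a factor $\exp\{(\log N)^{1/2-o(1)}\}$, which exceeds every power of $\log N$. This happens with probability tending to one, for a realizable true function and Gaussian noise of known variance. The factor is still unbounded when the candidates are $N$ linearly independent vectors. The proof rests on a recursive construction of binary linear codes.

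**Key words**

discrete variable basis type function representation, model selection, oracle inequality, expected loss, linear code

## 1. Introduction

A model selection criterion should find, from the samples alone, a model whose expected loss is nearly the smallest among the candidates. For nested linear regression models, AIC[2] and PSE[5] do so. Their excess loss is within a constant factor of that of the best candidate, up to the cost of one parameter[8][18], and the factor tends to one under suitable conditions[22]. A guarantee of this form is called an oracle inequality.

In a 3-layered neural network, the basis functions are also fitted to the samples. Hagiwara, Toda and Usui[16] isolated this feature by letting each basis function range over a finite set. For an orthonormal set and pure Gaussian noise, they found that the gap between the empirical and the expected loss has the order $\log N/N$, so that PSE is not applicable. Logarithmic effects were later established for networks as well[13][15]. The paper [16] closes by asking for results without orthonormality, for nonzero true functions, and for a reasonable model selection criterion.

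Many criteria that account for the search over basis functions have since been proposed or analyzed, for example in [23][24][26]. The known guarantees, however, do not compare a criterion with the actual loss of the best size.

- Penalized least squares is compared with the approximation error plus a multiple of $s\log\bar s$, where $s$ functions are chosen out of $\bar s$[8][12]. This can be far above the actual loss. The bounds of Baraud, Giraud and Huet[4] for arbitrary estimators contain a similar complexity term.
- Cross-validation is compared with candidates trained on fewer samples[25].
- Comparisons with the actual losses are available for affine estimators, where $M$ candidates cost an additive $O(\log M)$[6][19] (see also [20]), and for Lipschitz estimators[7]. The least square estimator with a variable basis is discontinuous.

The classical logarithmic lower bounds[10][12] do not settle the question either, because their oracle is told which basis functions to use. Our oracle is told only how many, and must search for them in the noisy samples.

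In this paper, we settle whether such a criterion exists. We first show that an explicit criterion attains a constant factor in the orthonormal case. Next, we construct a finite model that is hard to estimate but splits into a small number of easy parts. We then build a function representation in which the number of basis functions tells the least square estimator which part to search. It follows that no procedure, whatever its computational cost, attains even a polylogarithmic factor in general. Lastly, we apply this result to 3-layered networks with sinusoidal hidden units.

## 2. Function Representation

Following [16], a discrete variable basis type function representation (DVFR) with $s$ basis functions is

$$g(x)=\sum_{j=1}^{s}c_j\,\phi(x;b_j),\qquad c_j\in\mathbb R,\quad b_j\in\{b'_1,\dots,b'_{\bar s}\}. \tag{1}$$

The inputs $x_1,\dots,x_N$ are fixed. We put $\phi_j=(\phi(x_i;b'_j))_{i\le N}\in\mathbb R^N$ and call $(\phi_1,\dots,\phi_{\bar s})$ the dictionary. The output vectors of (1) form the set $\mathcal G_s$ of linear combinations of at most $s$ dictionary vectors, with $\mathcal G_0=\{0\}$.

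If $\bar s=N$ and the dictionary is orthonormal, the representation is called an ODVFR. In [16], the candidates of a DVFR are required to be linearly independent, either as functions or, with $\bar s=N$, as vectors. Section 7 shows that our examples can meet either requirement.

## 3. Regression Model and Loss Function

We observe

$$y=h+\varepsilon,\qquad \varepsilon\sim N(0,I_N), \tag{2}$$

where $h\in\mathbb R^N$ is the output vector of the true function. The noise variance is known and is scaled to one. The regression models using a DVFR and an ODVFR are denoted by $\mathcal M^{DV}(s)$ and $\mathcal M^{ODV}(s)$.

For a nonempty closed set $\mathcal K$, let $\Pi_{\mathcal K}y$ be the point of $\mathcal K$ nearest to $y$. It is unique for almost every $y$. We write

$$r(\mathcal K,h)=E\|\Pi_{\mathcal K}y-h\|^2,\qquad \widehat h_s=\Pi_{\mathcal G_s}y,\qquad r_s(h)=r(\mathcal G_s,h). \tag{3}$$

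The expectation of the expected loss studied in [16] is then $R(s,N)=1+r_s(h)/N$.

An estimator $\widehat f$ is any measurable function of $y$ and of an independent random variable. It may depend on the dictionary. We say that it has *oracle ratio* $\Lambda$ if

$$E\|\widehat f-h\|^2\le\Lambda\,\{1+\min_s r_s(h)\}\qquad\text{for all }h\in\mathbb R^N. \tag{4}$$

A model selection criterion $\widehat s$ gives the estimator $\widehat h_{\widehat s}$.

Below, $\varphi$ and $\overline\Phi$ are the standard normal density and upper tail, and $C$ denotes absolute constants. We will use the following continuity property.

**Lemma 1** *Let $\mathcal K_i=\bigcup_{l=1}^{L}F_{i,l}$, $i=1,2,\dots$, be unions of affine subspaces with $0\in\mathcal K_i$. Suppose that, for each $l$, either $\Pi_{F_{i,l}}\to\Pi_{F_l}$ pointwise for an affine subspace $F_l$, or the distance from $0$ to $F_{i,l}$ tends to infinity. Let $\mathcal K$ be the union of the limits $F_l$. Then $r(\mathcal K_i,0)\to r(\mathcal K,0)$.*

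**Proof** Since $0\in\mathcal K_i$, we have $\|\Pi_{\mathcal K_i}\varepsilon\|\le2\|\varepsilon\|$. Every limit point of $\Pi_{\mathcal K_i}\varepsilon$ is a point of $\mathcal K$ nearest to $\varepsilon$, and that point is almost surely unique. Dominated convergence gives the claim. □

Because $r(\mathcal K,h)=r(\mathcal K-h,0)$, the lemma also applies when the true vector varies.

## 4. Model Selection for $\mathcal M^{ODV}(s)$

For an orthonormal dictionary, put $\tilde c_i=\phi_i^Ty=\theta_i+z_i$, where $\theta_i=\phi_i^Th$ and the $z_i$ are independent standard normal variables. The estimator $\widehat h_s$ keeps the $s$ coefficients of largest magnitude[16]. For real $0<x\le N$, define

$$\ell_x=3+\log(N/x),\qquad t_x=\sqrt{2\ell_x+2\log\ell_x}. \tag{5}$$

**The model selection procedure for $\mathcal M^{ODV}(s)$**

**step 1** Sort the magnitudes as $|\tilde c|_{(1)}\ge\dots\ge|\tilde c|_{(N)}$.

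**step 2** Let $\widehat s$ be the largest $j$ with $|\tilde c|_{(j)}\ge t_j$, or $0$ if there is none. □

This is a step-up rule of the false discovery rate type. Such rules are known to be asymptotically minimax over sparse classes[1] and to adapt to the best soft threshold[17]. We need a comparison with $r_s(h)$ itself.

**Lemma 2** *Let $\tilde c=\theta+z$ with $z\sim N(0,1)$, and put $\bar\theta=\min\{1,\theta^2\}$.*

*(i) For every $\tau\ge0$, $E[z^2;|\tilde c|\ge\tau]\ge\frac12P(|\tilde c|\ge\tau)$.*

*(ii) For $1\le j\le N$,*

$$P(|\tilde c|\ge t_j)\le\frac{j}{40N}+\bar\theta,\qquad E[z^2;|\tilde c|\ge t_j]\le\frac{j}{2N}+7\bar\theta .$$

*(iii) If $q\ge1$ and $0\le\delta\le C_0/\sqrt q$, then*

$$\theta^2P(|\tilde c|<q+\delta)\le C_1\{\theta^2P(|\tilde c|<q)+\bar\theta\},$$

*where $C_1$ depends only on $C_0$.*

**Proof** (i) The event is a union of two half-lines in $z$. For every real $a$, we have $E[z^2\mid z\ge a]=1+a\varphi(a)/\overline\Phi(a)\ge1/2$.

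(ii) Since $8\le t_j^2\le4\ell_j$, we have $E[z^2;|z|\ge t_j]\le4t_j\varphi(t_j)\le j/(10N)$, and hence $P(|z|\ge t_j)\le j/(80N)$. Put $e(x)=(\sqrt{\varphi(x-\theta)}-\sqrt{\varphi(x)})^2$. Then

$$\varphi(x-\theta)\le2\varphi(x)+2e(x),\qquad \int e(x)\,dx\le\frac{\theta^2}4,\qquad \int x^2e(x)\,dx\le\frac{5\theta^2}4 .$$

Together with $z^2\le2\tilde c^2+2\theta^2$, these give both bounds for $|\theta|\le1$. For $|\theta|>1$ they are trivial.

(iii) We may assume $\theta\ge0$. If $\theta\le q$, then $P(|\tilde c|<q)\ge1/3$, which suffices. Otherwise write $\theta=q+a$ with $a>0$. Since $\varphi(x)/\overline\Phi(x)\le1+\max\{x,0\}$,

$$P(|\tilde c|<q+\delta)\le\overline\Phi(a-\delta)\le e^{\delta(1+a)}\overline\Phi(a)\le2e^{\delta(1+a)}P(|\tilde c|<q).$$

For $a\le\sqrt q$ the exponent is at most $2C_0$. For $a>\sqrt q$ we have $\bar\theta=1$, and $\theta^2\overline\Phi(a-\delta)\le(a^2+a)^2\overline\Phi(a-C_0)$ is bounded. □

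**Theorem 1** *For every $N$, every orthonormal dictionary and every $h\in\mathbb R^N$,*

$$E\|\widehat h_{\widehat s}-h\|^2\le C\,\{1+\min_s r_s(h)\}. \tag{6}$$

**Proof** Fix $s$, write $r_s=r_s(h)$, and put $A=\sum_i\min\{1,\theta_i^2\}$. Let $I$ and $\widehat I$ be the index sets kept by $\widehat h_s$ and $\widehat h_{\widehat s}$.

Almost surely, $i\in I$ if and only if $|\tilde c_i|\ge\tau_i$, where $\tau_i$ is the $s$-th largest of the other magnitudes. We take $\tau_i=\infty$ for $s=0$ and $\tau_i=0$ for $s=N$. Since $\tau_i$ is independent of $z_i$, Lemma 2(i) gives

$$r_s\ge\sum_i\Big\{\tfrac12P(i\in I)+\theta_i^2P(i\notin I)\Big\}\ge\tfrac12\max\{s,A\}. \tag{7}$$

First, consider the event $\widehat s\ge s$. There the loss of $\widehat h_{\widehat s}$ exceeds that of $\widehat h_s$ by at most $\sum_{i\in\widehat I}z_i^2$. Let $s_i\ge\max\{1,\widehat s\}$ be the output of the procedure when $|\tilde c_i|$ is replaced by $\infty$. It is independent of $z_i$, and $i\in\widehat I$ implies $|\tilde c_i|\ge t_{s_i}$.

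If $s_i=j$, at least $j-1$ magnitudes reach $t_j$. By Lemma 2(ii), the expected number that do so is at most $j/40+A$. For $j\ge\max\{2,40A\}$ this is at most $(j-1)/10$, so independence gives $P(s_i=j)\le(e/10)^{j-1}$. Thus $Es_i\le40A+C$, and

$$E\sum_{i\in\widehat I}z_i^2\le\sum_i\frac{Es_i}{2N}+7A\le C(1+r_s). \tag{8}$$

Next, consider the event $\widehat s<s$. There

$$\|\widehat h_s-\widehat h_{\widehat s}\|^2=\sum_{\widehat s<j\le s}|\tilde c|_{(j)}^2, \tag{9}$$

and the $j$-th term is less than $t_j^2$. If $s>N/5$, the sum is at most $\sum_{j\le N}t_j^2\le CN\le Cr_s$.

Let $1\le s\le N/5$, and put $s'=s/\ell_s$. The terms with $j\le s'$ contribute at most $\int_0^{s'}4\ell_x\,dx\le Cs$. The other terms come from indices $i\in I$ with $|\tilde c_i|<t_{s'}$. Their expected sum is therefore at most

$$2r_s+2\sum_i\theta_i^2P(|\tilde c_i|<t_{s'}). \tag{10}$$

Define $q\ge1$ by $2\overline\Phi(q)=s/(N-1)$. Each magnitude reaches $q$ with probability at least $2\overline\Phi(q)$, and a binomial variable with integer mean $s$ has median $s$. Hence $P(\tau_i\ge q)\ge1/2$, and (7) gives $\sum_i\theta_i^2P(|\tilde c_i|<q)\le2r_s$.

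Both $q^2$ and $t_{s'}^2$ equal $2\ell_s+O(\log\ell_s)$, so $t_{s'}\le q+C/\sqrt q$. By Lemma 2(iii) and (7), the quantity (10) is at most $Cr_s$. Thus (9) contributes at most $Cr_s$ in expectation. Combining this with (8) proves (6). □

## 5. The Statistical Properties of Finite Models Given by Linear Codes

In this section, we construct a finite set of true vectors that is hard to estimate, although it is a union of a few easy sets. The simplest instance is the following.

**Example** Split $\{\pm a\}^n$ into two sets by the parity of the number of minus signs. Take $n=\lceil a^{-3/4}e^{a^2/2}\rceil$, put $B=ne^{-a^2/2}$, and let $a\to\infty$. On either set, the least square estimator has mean squared error at most

$$\sum_{j\ge2}\binom nj4a^2j\,\overline\Phi(a\sqrt j)\le4aB(e^B-1)\to0 .$$

On the union, every estimator has average error at least $na^2\overline\Phi(a)\sim a^{1/4}/\sqrt{2\pi}$. □

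The gap here is only a power of $\log n$, because a typical error changes one coordinate. We need errors that change very many coordinates, while few competitors remain plausible. We obtain them by alternately taking many copies of a code and imposing a few random parity checks.

Iterated code constructions go back to Elias[11], and the alternation resembles the recursion of Derrida and Retaux[9]. Our tools are Gallager's random coding bound[14] and the change of measure behind the converse bounds in [3][21].

Let $V\subseteq\mathbb F_2^n$ be a linear code of length $n$. Write $|v|$ for the Hamming weight and $\chi(v)=((-1)^{v_i})_{i\le n}$. Let $X$ be uniform on $V$ and $Y=\chi(X)+\varepsilon$. The likelihood ratio of $X+v$ to $X$ is

$$L_v=\exp\Big\{-2\sum_{i:\,v_i=1}\big(1+\chi(X)_i\,\varepsilon_i\big)\Big\}. \tag{11}$$

The joint distribution of these ratios does not depend on $X$. For $1/2\le\rho\le1$ and real $x$, define

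$$S_V(\rho,x)=\sum_{v\in V}\big(e^{-x|v|}L_v\big)^{1/(1+\rho)}\ge1, \tag{12}$$

$$\zeta_V(\rho,x)=E\,S_V(\rho,x)^\rho-1,\qquad \psi_V(\rho,x)=\log\{1+\zeta_V(\rho,x)\}. \tag{13}$$

Let $p_V$ be the probability that $L_v\ge1$ for some nonzero $v\in V$. This is the error probability of the least square estimator on $\chi(V)$. The direct sum of $T$ copies of $V$ is denoted by $V^T$.

**Lemma 3** *Let $V\ne\{0\}$.*

*(i) $\zeta_V(\rho,0)\ge2p_V/5$ and $\psi_{V^T}=T\psi_V$. The function $\psi_V(\rho,\cdot)$ is convex and nonincreasing.*

*(ii) If $\delta\ge0$ and $\rho+\delta\le1$, then $S_V(\rho,x)^{\rho+\delta/2}\le S_V(\rho+\delta,x)^{\rho+\delta}$. In particular, $\zeta_V$ is nondecreasing in $\rho$.*

*(iii) For $w\ge0$ and $0\le\tau\le\rho$,*

$$\frac{\zeta_V(\rho,-\tau w)}{\zeta_V(\rho,0)}\le\Big\{\frac{\zeta_V(\rho,-w)}{\zeta_V(\rho,0)}\Big\}^{\tau/\rho}.$$

*(iv) If $H:V\to\mathbb F_2^b$ is a uniformly random linear map, then*

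$$E_H\,\zeta_{\ker H}(\rho,x)\le2^{-\rho b}\,e^{\psi_V(\rho,x)}.$$

**Proof** (i) On the error event, $S_V(\rho,0)\ge2$, and $2^\rho-1\ge2/5$. The variable $S_{V^T}$ is a product of $T$ independent copies of $S_V$. Finally, each term of (12) is nonincreasing and log-convex in $x$. Sums, positive powers and expectations preserve both properties.

(ii) The quantity $S_V(\rho,x)^{1+\rho}$ is the $\ell_{1/(1+\rho)}$ quasi-norm of a fixed vector, so it is nondecreasing in $\rho$. Raise this inequality to the power $(\rho+\delta)/(1+\rho+\delta)$, and use

$$\frac{(1+\rho)(\rho+\delta)}{1+\rho+\delta}=\rho+\frac{\delta}{1+\rho+\delta}\ge\rho+\frac\delta2 .$$

(iii) Put $\omega(a)=(1+a)^\rho-1$. For $G\ge1$, the formula $\omega(Ga)=G\int_0^a\rho(1+Gt)^{\rho-1}dt$ shows that

$$G^\rho\omega(a)\le\omega(Ga)\le G\,\omega(a). \tag{14}$$

Now let $a=S_V(\rho,0)-1$, and define $G\ge1$ by $Ga=S_V(\rho,-w)-1$. Hölder's inequality gives $S_V(\rho,-\tau w)-1\le G^\tau a$. Let $\mu$ be the probability measure with density $\omega(a)/\zeta_V(\rho,0)$. By (14) and Jensen's inequality,

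$$\frac{\zeta_V(\rho,-\tau w)}{\zeta_V(\rho,0)}\le E_\mu G^\tau\le(E_\mu G^\rho)^{\tau/\rho}\le\Big\{\frac{\zeta_V(\rho,-w)}{\zeta_V(\rho,0)}\Big\}^{\tau/\rho}.$$

(iv) Each nonzero $v$ lies in $\ker H$ with probability $2^{-b}$. Use $S^\rho-1\le(S-1)^\rho$ and Jensen's inequality with respect to $H$. □

For $u,w>0$, we say that $V$ is *$(\rho,\kappa,u,w)$-regular* if $p_V>0$ and

$$\zeta_V(\rho,-w)\le\kappa\,p_V,\qquad \zeta_V(\rho,u)\le p_V/20. \tag{15}$$

Roughly speaking, the first condition says that competitors are few and have weight at most about $1/w$. The second says that they have weight at least about $1/u$.

From now on, $W$ is a sufficiently large integer, and

$$\lambda=3\log W,\qquad K=\lambda^{13}. \tag{16}$$

The next lemma is the main step. It multiplies the weight of the errors by about $K$, at the price of a small decrease in $\rho$. The new value of $\kappa$ does not depend on the old one, so the step can be repeated.

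**Lemma 4** *Let $V$ be $(\rho+\delta,\kappa,u,w)$-regular and of length $n$, where $\rho\ge1/2$, $\rho+\delta\le1$, $\delta\ge1/(4W)$ and $\kappa\le e^\lambda/3$. Put $J=24\lambda^{14}/\delta$. Then there is a code $V'$ of length at most $6Kn/p_V$ which is*

$$(\rho,\ 729J^2,\ \lambda^{-11}u,\ \lambda^{-15}w)\text{-regular}$$

*and satisfies $p_{V'}\ge e^{-J}$. Moreover, $729J^2\le e^\lambda/3$.*

**Proof** Since $J\le96\lambda^{14}W$ and $e^\lambda=W^3$, the last assertion holds for large $W$. We also have $4J\le e^{K-2}$.

Write $p=p_V$, $\zeta=\zeta_V(\rho,0)$ and $\psi=\psi_V(\rho,0)$. By (15) and Lemma 3(i),(ii),

$$p/3\le\psi\le\lambda,\qquad \zeta_V(\rho+\delta,-w)\le e^\lambda\zeta. \tag{17}$$

Put $T=\lceil K/\psi\rceil$, $U=V^T$ and $k=T\psi$. Then $K\le k\le2K$ and $T\le6K/p$. We will choose $V'$ as a subcode of $U$.

*The weights.* Put $u'=\lambda^{-11}u$ and $w'=\lambda^{-15}w$. Since $\psi_V(\rho,u)\le p/20\le\psi/2$, convexity gives $\psi_V(\rho,u')\le(1-\lambda^{-11}/2)\psi$.

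Lemma 3(iii) and (17) give $\zeta_V(\rho,-w')\le e^{2\lambda^{-14}}\zeta$. By concavity of $\log(1+\cdot)$, we get $\psi_V(\rho,-w')\le e^{2\lambda^{-14}}\psi$. Multiplying by $T$, we obtain

$$\psi_U(\rho,u')\le k-\lambda^2/2,\qquad \psi_U(\rho,-w')\le k+1. \tag{18}$$

*The change of measure.* Let $P$ be the distribution of $(X,Y)$ for the code $U$. Put $\xi=\rho\log S_U(\rho,0)$, and define the probability measure $Q$ by $dQ=e^{\xi-k}dP$.

For one copy of $V$, write $S=S_V(\rho,0)$ and let $\mu$ have density $(S^\rho-1)/\zeta$. By Lemma 3(ii) and (17),

$$E_\mu S^{\delta/2}\le\frac{E\,S^{\rho+\delta/2}-1}{\zeta}\le e^\lambda .$$

Jensen's inequality gives $E_\mu\log S\le2\lambda/\delta$. Since also $E[\rho\log S]\le\zeta$, and $Q$ is a product over the copies,

$$E_Q\,\xi=T\,\frac{E[S^\rho\rho\log S]}{1+\zeta}\le\frac{T\zeta}{1+\zeta}\Big(1+\frac{2\lambda}\delta\Big)\le\frac{3k\lambda}\delta\le\frac J4 .$$

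Here we used $\zeta/(1+\zeta)\le\psi$. Hence $Q(\xi\ge J)\le1/4$. The definition of $Q$ gives $Q(\xi\le k-2)\le e^{-2}<1/4$. Therefore some real $j\in[k-2,J]$ satisfies

$$Q(j\le\xi<j+1)\ge\frac1{2J}. \tag{19}$$

*The parity checks.* Let $b$ be the largest integer with $2^be^{-j/\rho}\le1/(4J)$. Then $b\ge0$ and $2^{-\rho b}\le8Je^{-j}$. By Lemma 3(iv), (18) and Markov's inequality, there is a linear map $H:U\to\mathbb F_2^b$ whose kernel $V'$ satisfies both

$$\zeta_{V'}(\rho,-w')\le24J\,e^{k-j+1},\qquad \zeta_{V'}(\rho,u')\le24J\,e^{k-j-\lambda^2/2}. \tag{20}$$

*The error probability.* Let $F$ be the event that $L_v<1$ for all nonzero $v\in V'$, so that $P(F^c)=p_{V'}$. On $F$, the word $X$ is the unique most likely word in its coset of $V'$. For a given $Y$, at most $2^b$ words of $U$ have this property.

Let $f_x$ be the likelihood of $x\in U$, and put $\beta=1/(1+\rho)$. When $X=x$, we have $S_U(\rho,0)=f_x^{-\beta}\sum_{x'}f_{x'}^\beta$. Hence $Q(X=x\mid Y)$ is proportional to $f_x^{1-\rho\beta}=f_x^\beta$. It therefore equals the value of $1/S_U(\rho,0)=e^{-\xi/\rho}$ at $(x,Y)$. Consequently,

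$$Q(F,\ \xi\ge j)\le2^be^{-j/\rho}\le\frac1{4J}.$$

Subtracting this from (19) and returning to $P$, we obtain

$$p_{V'}\ge e^{k-j-1}\,Q(F^c,\ j\le\xi<j+1)\ge\frac{e^{k-j-1}}{4J}\ge e^{-J}. \tag{21}$$

By (20) and (21),

$$\zeta_{V'}(\rho,-w')\le96e^2J^2p_{V'}\le729J^2p_{V'},\qquad \zeta_{V'}(\rho,u')\le e^{\lambda-\lambda^2/2}p_{V'}\le p_{V'}/20 .$$

This is the required regularity. □

**Theorem 2** *For every sufficiently large $W$, there are $n\le\exp(\lambda^{15}W^2)$ and a set $\mathcal C\subseteq\{\pm1\}^n$ with the following properties, where $D=\lambda^{11W}/10$.*

*(i) If $c$ is uniform on $\mathcal C$, then every estimator $\widehat f$ based on $c+\varepsilon$ satisfies*

$$P\big(\|\widehat f-c\|^2\le D\big)\le2/\sqrt W. \tag{22}$$

*(ii) For every integer $b\ge0$, there is a partition of $\mathcal C$ into $M\le2^b$ sets $\mathcal C_1,\dots,\mathcal C_M$ such that*

$$r(\mathcal C_m,c)\le12\,e^{2\lambda^{30}}\lambda^{15W}\,2^{-b/2}\qquad\text{for all }m\text{ and all }c\in\mathcal C_m. \tag{23}$$

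**Proof** For the code $\mathbb F_2$ of length one, $p=\overline\Phi(1)>0.158$ and $\zeta(1,x)=e^{-(x+1)/2}$. It is therefore $(1,7,10,1)$-regular.

Apply Lemma 4 to it $W-1$ times with $\delta=1/(4(W-1))$, and then once with $\delta=1/4$. In the last application, $729J^2\le\lambda^{29}$. We obtain a $(1/2,\lambda^{29},u,w)$-regular code $V$ with

$$u=10\lambda^{-11W}=1/D,\qquad w=\lambda^{-15W}.$$

Put $p=p_V$, $T=\lceil\lambda/p\rceil$, $U=V^T$ and $\mathcal C=\chi(U)$. The length of $U$ is a product of $W+1$ factors, each at most $6K\exp(96\lambda^{14}W)$. This gives the bound on $n$.

(i) Given $Y$, let $X'$ be an independent draw from the posterior distribution of $X$. For one copy of $V$,

$$E\,e^{-u|X+X'|}=E\,\frac{\sum_ve^{-u|v|}L_v}{\sum_vL_v}.$$

The term $v=0$ contributes at most $1-p/2$. The other terms contribute at most

$$E\min\Big\{1,\sum_{v\ne0}e^{-u|v|}L_v\Big\}\le E\min\{1,S_V(\tfrac12,u)-1\}\le\tfrac52\,\zeta_V(\tfrac12,u)\le\frac p8 .$$

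The total is at most $e^{-p/3}$. For $U$, independence of the copies gives $E\,e^{-u|X+X'|}\le e^{-\lambda/3}=1/W$. Hence $P(|X+X'|\le D)\le e/W$.

If both $\chi(X)$ and $\chi(X')$ are within distance $\sqrt D$ of $\widehat f$, then $|X+X'|\le D$. Given $Y$ and the randomization of $\widehat f$, these two events are independent and equally likely. By Jensen's inequality, the square of the probability in (22) is at most $e/W$.

(ii) We have $\psi_U(1/2,-w)\le T\lambda^{29}p\le2\lambda^{30}$. By Lemma 3(iv), $U$ has a subcode $U_0$ with at most $2^b$ cosets such that $\zeta_{U_0}(1/2,-w)\le2^{-b/2}e^{2\lambda^{30}}$. Let the sets $\mathcal C_m$ be the images of these cosets under $\chi$.

If $c=\chi(x)\in\mathcal C_m$, the least square estimator on $\mathcal C_m$ is $\chi(x+\widehat v)$, where $\widehat v$ maximizes $L_v$ over $U_0$. Since $L_{\widehat v}\ge1$,

$$S_{U_0}(\tfrac12,-w)^{1/2}-1\ge e^{w|\widehat v|/3}-1\ge w|\widehat v|/3 .$$

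Thus $r(\mathcal C_m,c)=4E|\widehat v|\le12\,\zeta_{U_0}(1/2,-w)/w$, which gives (23). □

## 6. Model Selection for $\mathcal M^{DV}(s)$

The sets $\mathcal C_m$ are finite and disjoint, whereas the sets $\mathcal G_s$ are nested cones generated by one dictionary. The next lemma shows that the latter can nevertheless imitate the former.

**Lemma 5** *Let $\mathcal C_1,\dots,\mathcal C_M$ be disjoint nonempty subsets of $\{\pm1\}^n$, let $\eta>0$, and suppose that $\min\{N,\log_2\bar s\}\ge(21Mn)^2$. Then there are a vector $h_0\in\mathbb R^{N-n}$ and a nonempty open set of dictionaries in $(\mathbb R^N)^{\bar s}$ with the following property. For each of these dictionaries, each $m$ and each $c\in\mathcal C_m$, there is $h_c\in\mathcal G_{M+m}$ such that*

$$\|h_c-(c,h_0)\|\le\eta,\qquad r_{M+m}(h_c)\le r(\mathcal C_m,c)+2M+5. \tag{24}$$

**Proof** Put $n'=(20Mn)^2$. We work in $\mathbb R^n\times\mathbb R^{n'}\times\mathbb R\times\mathbb R^{2M}$, whose dimension $N_0$ is at most $(21Mn)^2$. All further coordinates are set to zero.

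*Nested finite sets.* Define

$$\Omega=\{\pm1/\sqrt{n'}\}^{n'}\cup\{0\},\qquad \mathcal P_m=\mathcal C_m\times\tfrac mM\Omega,\qquad \mathcal P_{\le m}=\mathcal P_1\cup\dots\cup\mathcal P_m .$$

The second factor lets a later set fit much more noise than an earlier one, while adding at most one to the loss.

Let the true vector be $(c,0)$ with $c\in\mathcal C_m$, and let the noise be $(\varepsilon_1,\varepsilon_2)$. The variable $Z=\|\varepsilon_2\|_1/\sqrt{n'}$ has mean at least $15Mn$ and variance at most one. By Chebyshev's inequality, the event

$$Z\ge10Mn,\qquad\|\varepsilon_1\|^2\le10n$$

fails with probability at most $1/(5n)$.

On this event, the squared distance from $\varepsilon_2$ to $\frac jM\Omega$ is $\|\varepsilon_2\|^2-2Zj/M+j^2/M^2$. It decreases by at least $18n$ when $j$ increases by one. Since $\|\varepsilon_1\|^2\le10n$, the nearest point of $\mathcal P_{\le m}$ lies in $\mathcal P_m$, and its first component is $\Pi_{\mathcal C_m}(c+\varepsilon_1)$. Off the event, the loss is at most $4n+1\le5n$. Therefore

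$$r(\mathcal P_{\le m},(c,0))\le r(\mathcal C_m,c)+2. \tag{25}$$

*Cones.* Let $e_1,\dots,e_{2M}$ be the coordinate vectors of the last factor, and let $E_j$ be the span of the first $j$ of them. For $q\in\mathcal P_{\le M}$ and $a>0$, put $\tilde q=(q,a,0)$. With $s=M+m$, define

$$h_c=(c,0,a,0),\qquad \mathcal K_m=E_s\cup\bigcup_{q\in\mathcal P_{\le m}}\big(E_{s-1}\oplus\mathbb R\tilde q\big). \tag{26}$$

Then $h_c\in\mathcal K_m$. Translate by $-h_c$ and let $a\to\infty$. The subspace $E_s$ recedes to infinity, and the subspace indexed by $q$ tends to $\{q-(c,0)\}\times\mathbb R\times E_{s-1}$. By Lemma 1,

$$r(\mathcal K_m,h_c)\to r(\mathcal P_{\le m},(c,0))+s .$$

Using (25), we fix $a$ so large that, for all $m$ and all $c\in\mathcal C_m$,

$$r(\mathcal K_m,h_c)\le r(\mathcal C_m,c)+2M+3. \tag{27}$$

*The dictionary.* To each $q\in\mathcal P_m$ we assign a group of $M+m$ indices. This uses at most $2M\cdot2^{n+n'+1}\le2^{N_0}\le\bar s$ indices. The remaining indices belong to no group.

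Choose vectors $\alpha_i\in E_{2M}$, $i\le\bar s$, with two properties.

- The vectors of each group sum to zero.
- If a set of $j\le2M$ indices contains no complete group, then the first $j$ coordinates of its vectors form a nonsingular matrix.

Such vectors exist. Take all of them independent standard normal, except that the last one in each group is minus the sum of the others. A set containing no complete group then has a nondegenerate joint normal distribution, so the second property holds almost surely.

For $\delta>0$, let $\Delta e_l=\delta^le_l$ and define

$$\phi_i=\begin{cases}\Delta\alpha_i+\delta^{2M+1}\tilde q&(i\text{ in the group of }q)\\ \Delta\alpha_i&(i\text{ in no group}).\end{cases} \tag{28}$$

The sum over the group of $q$ is a positive multiple of $\tilde q$. In particular, $h_c\in\mathcal G_{M+m}$ for $c\in\mathcal C_m$.

Let $I$ be a set of $j\le2M$ indices, and let $\delta\to0$. Suppose first that $I$ contains no complete group. For each $l\le j$, some combination of the $\alpha_i$, $i\in I$, agrees with $e_l$ in the first $j$ coordinates. The same combination of the $\phi_i$, divided by $\delta^l$, is $e_l+O(\delta)$. Thus the span of these $\phi_i$ tends to $E_j$.

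Otherwise, $I$ contains exactly one complete group, because two groups have more than $2M$ members. Let it be the group of $q$. Removing one of its members and applying the first case, we see that the span tends to $E_{j-1}\oplus\mathbb R\tilde q$. In both cases, the $\phi_i$, $i\in I$, are linearly independent for small $\delta$.

The group of $q$ fits into a set of $M+m$ indices exactly when $q\in\mathcal P_{\le m}$. Hence the subspaces forming $\mathcal G_{M+m}$ tend to those forming $\mathcal K_m$. By Lemma 1 and (27), we can fix $\delta$ so that any $2M$ dictionary vectors are independent and

$$r_{M+m}(h_c)\le r(\mathcal C_m,c)+2M+4\qquad\text{for all }m\text{ and all }c\in\mathcal C_m .$$

*Perturbation.* Put $h_0=(0,a,0)$. For a nearby dictionary in $(\mathbb R^N)^{\bar s}$, define $h_c$ as the same multiple of the sum over its group. The vectors $h_c$ and the spans of at most $2M$ dictionary vectors vary continuously. By Lemma 1, (24) holds throughout a neighborhood of (28). □

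We can now prove the main result. Put

$$\Lambda(\nu)=\exp\Big\{\frac{\sqrt{\log\nu}}{(\log\log\nu)^8}\Big\}. \tag{29}$$

**Theorem 3** *Suppose that $\nu=\min\{N,\log_2\bar s\}$ is sufficiently large. Then there are a number $r_*\ge1$ and a nonempty open set of dictionaries in $(\mathbb R^N)^{\bar s}$, each of which has a finite set $\mathcal H\subset\mathbb R^N$ of true vectors with the following properties.*

*(i) For every $h\in\mathcal H$, there is $s$ such that $h\in\mathcal G_s$ and $r_s(h)\le r_*$.*

*(ii) For every estimator $\widehat f$, there is $h\in\mathcal H$ under which*

$$P\big(\|\widehat f-h\|^2>\Lambda(\nu)\,r_*\big)\ge1-(\log\nu)^{-1/5}. \tag{30}$$

**Proof** Take $W=\lceil\log\Lambda(\nu)\rceil$. Apply Theorem 2 with the integer $b$ for which $\lambda^{10W}\le2^b<2\lambda^{10W}$. Since $\lambda=O(\log\log\nu)$,

$$\log\{(21Mn)^2\}\le3\lambda^{15}W^2=O\Big(\frac{\log\nu}{\log\log\nu}\Big).$$

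Hence Lemma 5 applies. We use it with $\eta=1/\sqrt W$ and put $\mathcal H=\{h_c:c\in\mathcal C\}$. By (23) and (24), assertion (i) holds with

$$r_*=21\,e^{2\lambda^{30}}\lambda^{10W}.$$

Under the true vector $(c,h_0)$, the last $N-n$ observations are an independent randomization whose distribution does not depend on $c$. So (22) applies to the first $n$ coordinates of $\widehat f$.

Replacing $(c,h_0)$ by $h_c$ changes every probability by at most $\eta$. Moreover, $\|\widehat f-h_c\|^2\le D/4$ implies $\|\widehat f-(c,h_0)\|^2\le D$. Averaging over $c$, we find some $h_c$ under which

$$P\big(\|\widehat f-h_c\|^2\le D/4\big)\le3/\sqrt W\le(\log\nu)^{-1/5}.$$

Finally, $\lambda^{30}=o(W)$ and $\lambda\to\infty$, so that

$$\frac D{4r_*}=\frac{\lambda^We^{-2\lambda^{30}}}{840}\ge e^W\ge\Lambda(\nu).$$

This proves (30). □

## 7. Discussion

We first compare the two regression models in terms of (4). In Theorem 3, we have $1+\min_sr_s(h)\le2r_*$ on $\mathcal H$, and the probability in (30) is at least $1/2$. When $\bar s=N$, every nonempty open set of dictionaries contains a linearly independent one. Thus the following holds.

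**Corollary 1** *For all sufficiently large $N$, the following statements are true.*

*(i) Every ODVFR has a model selection criterion whose oracle ratio is an absolute constant.*

*(ii) For some DVFR with $N$ linearly independent dictionary vectors, the oracle ratio of every estimator is at least*

$$\tfrac14\Lambda(\log_2N)=\exp\{(\log\log N)^{1/2-o(1)}\}.$$

*(iii) For some DVFR with $\bar s=2^N$, the oracle ratio of every estimator is at least*

$$\tfrac14\Lambda(N)=\exp\{(\log N)^{1/2-o(1)}\}.$$

The lower bounds cover every penalty, whether deterministic or estimated from the samples. They also cover cross-validation, the bootstrap, Bayesian procedures and model averaging. Thus, for a general DVFR, no correction of the penalty in PSE can restore the guarantee that it has for a fixed basis.

The reason is that the best value of $s$ carries information that the samples do not contain. In our construction, the samples leave a short list of distant true vectors plausible, and the value of $s$ tells them apart.

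The same construction concerns adaptation over arbitrary lists of models. In Theorem 2, take $W=\lceil\log\Lambda(N)\rceil$ and $\lambda^{32W}\le2^b<2\lambda^{32W}$, and append zero coordinates. The bound (23) is then at most $e^{-W}$, while (22) gives an average error of at least $D/2$.

**Corollary 2** *For all sufficiently large $N$, there are $M=N^{o(1)}$ finite subsets of $\mathbb R^N$ with the following property. On each set, the least square estimator has mean squared error at most $1/\Lambda(N)$. On their union, the minimax mean squared error is at least $\max\{\Lambda(N),M^{1/3}\}$.*

Hence the additive $O(\log M)$ cost known for affine estimators[6][19] does not extend to nonconvex least squares. It fails even if both the leading constant and the remainder may be arbitrary polynomials in $\log M$ and $\log N$.

**Example** Consider the 3-layered network with one input, sinusoidal hidden units and a linear output,

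$$g(x)=\sum_{j=1}^sc_j\sin(b_jx),\qquad b_j\in\{b'_1,\dots,b'_{\bar s}\}.$$

Let $x_1,\dots,x_N$ be linearly independent over the rationals, as holds almost surely for inputs drawn from a density. By Kronecker's theorem, the vectors $(\sin bx_i)_{i\le N}$, $b>0$, are dense in $[-1,1]^N$.

Rescaling a dictionary does not change $\mathcal G_s$, and the dictionaries in Theorem 3 form an open set. We can therefore choose $\bar s=2^N$ distinct positive frequencies for which Theorem 3 holds. The functions $\sin(b'_jx)$ are linearly independent, so this network is a DVFR in the sense of [16]. No method of choosing its number of hidden units has an oracle ratio below $\Lambda(N)/4$. In contrast, Theorem 1 applies to the orthonormal Fourier network on equally spaced inputs treated in [16]. □

## 8. Conclusion

We studied whether the number of basis functions of a variable basis can be chosen from the samples nearly as well as by an oracle that knows the expected losses. For an orthonormal basis, we proved that a simple criterion does so up to a constant factor, for every true function. For a general basis of $\mathbb R^N$, we proved that no constant factor is possible. For general finite dictionaries, no power of $\log N$ is possible. These lower bounds hold for all estimators, with realizable true functions and with probability tending to one.

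Our dictionaries are specially constructed and badly conditioned, and the lower bounds are asymptotic. They do not decide the question for sigmoidal networks with unrestricted weights. It also remains open whether the worst oracle ratio is $N^{o(1)}$ or a power of $N$, and which conditions weaker than orthonormality allow a constant ratio.

## References

[1] Abramovich F., Benjamini Y., Donoho D. L. and Johnstone I. M. : "Adapting to Unknown Sparsity by Controlling the False Discovery Rate", *Ann. Statist.*, **34**, pp.584–653, (2006).

[2] Akaike H. : "A New Look at the Statistical Model Identification", *IEEE Trans. Automat. Contr.*, **AC-19**, pp.716–723, (1974).

[3] Arikan E. : "An Inequality on Guessing and Its Application to Sequential Decoding", *IEEE Trans. on Information Theory*, **42**, pp.99–105, (1996).

[4] Baraud Y., Giraud C. and Huet S. : "Estimator Selection in the Gaussian Setting", *Ann. Inst. H. Poincaré Probab. Statist.*, **50**, pp.1092–1119, (2014).

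[5] Barron A. R. : "Predicted Squared Error : A Criterion for Automatic Model Selection", In *Self-Organizing Methods in Modeling*, S. Farlow, ed., Marcel Dekker, pp.87–103, (1984).

[6] Bellec P. C. : "Optimal Bounds for Aggregation of Affine Estimators", *Ann. Statist.*, **46**, pp.30–59, (2018).

[7] Bellec P. C. and Zhang C.-H. : "Second Order Stein : SURE for SURE and Other Applications in High-Dimensional Inference", *Ann. Statist.*, **49**, pp.1864–1903, (2021).

[8] Birgé L. and Massart P. : "Gaussian Model Selection", *J. Eur. Math. Soc.*, **3**, pp.203–268, (2001).

[9] Derrida B. and Retaux M. : "The Depinning Transition in Presence of Disorder : A Toy Model", *J. Stat. Phys.*, **156**, pp.268–290, (2014).

[10] Donoho D. L. and Johnstone I. M. : "Ideal Spatial Adaptation by Wavelet Shrinkage", *Biometrika*, **81**, pp.425–455, (1994).

[11] Elias P. : "Error-Free Coding", *Trans. IRE Professional Group on Information Theory*, **4**, pp.29–37, (1954).

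[12] Foster D. P. and George E. I. : "The Risk Inflation Criterion for Multiple Regression", *Ann. Statist.*, **22**, pp.1947–1975, (1994).

[13] Fukumizu K. : "Likelihood Ratio of Unidentifiable Models and Multilayer Neural Networks", *Ann. Statist.*, **31**, pp.833–851, (2003).

[14] Gallager R. G. : "A Simple Derivation of the Coding Theorem and Some Applications", *IEEE Trans. on Information Theory*, **11**, pp.3–18, (1965).

[15] Hagiwara K. : "On the Problem in Model Selection of Neural Network Regression in Overrealizable Scenario", *Neural Computation*, **14**, pp.1979–2002, (2002).

[16] Hagiwara K., Toda N. and Usui S. : "On the Statistical Properties of Function Representation with Discrete Variable Basis under Squared Error Loss", *Res. Rep. Fac. Eng. Mie Univ.*, **20**, pp.63–81, (1995).

[17] Jiang W. and Zhang C.-H. : "Adaptive Threshold Estimation by FDR", arXiv:1312.7840, (2013).

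[18] Kneip A. : "Ordered Linear Smoothers", *Ann. Statist.*, **22**, pp.835–866, (1994).

[19] Leung G. and Barron A. R. : "Information Theory and Mixing Least-Squares Regressions", *IEEE Trans. on Information Theory*, **52**, pp.3396–3410, (2006).

[20] Peng J. : "Optimal Rates for Aggregation of Affine Estimators", arXiv:2609.07166, (2026).

[21] Shannon C. E., Gallager R. G. and Berlekamp E. R. : "Lower Bounds to Error Probability for Coding on Discrete Memoryless Channels. I", *Information and Control*, **10**, pp.65–103, (1967).

[22] Shibata R. : "An Optimal Selection of Regression Variables", *Biometrika*, **68**, pp.45–54, (1981).

[23] Tibshirani R. and Knight K. : "The Covariance Inflation Criterion for Adaptive Model Selection", *J. Roy. Statist. Soc. B*, **61**, pp.529–546, (1999).

[24] Tibshirani R. J. : "Degrees of Freedom and Model Search", *Statistica Sinica*, **25**, pp.1265–1296, (2015).

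[25] van der Vaart A. W., Dudoit S. and van der Laan M. J. : "Oracle Inequalities for Multi-Fold Cross Validation", *Statistics & Decisions*, **24**, pp.351–371, (2006).

[26] Ye J. : "On Measuring and Correcting the Effects of Data Mining and Model Selection", *J. Amer. Statist. Assoc.*, **93**, pp.120–131, (1998).
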